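\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Report on the asymptotic minimax optimality of\\ Dirty Paper Coding Estimation for Gaussian matrix channels\\ with three or more real input dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Notation}

Let $\F$ be $\R$ or $\mathbb{C}$, and let $f\in\{1,2\}$ be its real dimension. The host $\bm X\in\F^{m\times n}$ consists of $n$ samples of an $m$-component signal. The embedder observes $\bm X$, a uniformly distributed message $M$, and a key $K$. From them it computes, in an arbitrary and possibly random way, the watermarked signal $\bm Y=\bm X+\bm W$. The decoder knows $K$ and receives
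\[
\bm Z=H\bm Y+\bm N,
\]
where the channel matrix $H\in\F^{m'\times m}$, $m'\geq m$, is unknown at both ends. The entries of $\bm X$ and $\bm N$ are i.i.d.\ zero-mean Gaussian (circular if $\F=\mathbb{C}$), with variances $\sigma_X^2>0$ and $\sigma_N^2>0$. The variables $\bm X$, $\bm N$, $M$ and $K$ are independent. The decoder outputs $\hat M$ and $\hat H$.

The case $\F=\R$, $m=m'=1$, with no message, is the gain estimation problem of Comesa\~na-Alfaro and P\'erez-Gonz\'alez \cite{CP}; see also \cite{DC}. They analyze a lattice Dirty Paper Coding (DPC) scheme for a strong host, and compare it with the bound obtained by revealing $\bm Y$ to the decoder. Our aim is the exact asymptotic error of the best possible scheme for a matrix channel, at every watermark power and payload.

Matrices carry the real inner product $\ip{A}{B}=\operatorname{Re}\tr(A^*B)$ and its norm. Logarithms are natural, and $d\triangleq fmn$. We split $\F^{m'\times m}$ into three orthogonal real subspaces $\mathcal A_\beta$, of dimensions $r_\beta$:
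\begin{center}
\begin{tabular}{cllcc}
$\beta$ & first $m$ rows & other rows & $r_\beta$ for $\R$ & $r_\beta$ for $\mathbb{C}$\\ \hline
$0$ & skew-Hermitian & zero & $m(m-1)/2$ & $m^2$\\
$1$ & zero & arbitrary & $m(m'-m)$ & $2m(m'-m)$\\
$2$ & Hermitian & zero & $m(m+1)/2$ & $m^2$
\end{tabular}
\end{center}
Let $\mathcal B_\beta$ be an orthonormal basis of $\mathcal A_\beta$. The sum of $A^*A$ over $\mathcal B_\beta$ does not depend on the basis, so it commutes with every orthogonal or unitary $m\times m$ matrix. Taking traces,
\begin{equation}
\sum_{A\in\mathcal B_\beta}A^*A=c_\beta I,\qquad c_\beta\triangleq r_\beta/m. \label{eq:cbeta}
\end{equation}

\section{Hypotheses}

A \emph{scheme} is a sequence of keys, message sets $\mathcal M_n$, embedders and decoders, indexed by $n$. The dimensions $m$ and $m'$ stay fixed.

\begin{itemize}
\item \textbf{Hypothesis 1:} $H$ lies in the set $\mathcal H$ of matrices whose $m$ singular values belong to $[t_0,t_1]$, where $0<t_0<t_1<\infty$. We write $s\triangleq\sigma_N^2/t_0^2$.
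\item \textbf{Hypothesis 2:} for given $\sigma_W^2>0$ and $0\leq R\leq R_{\max}\triangleq\frac12\log(1+\sigma_W^2/s)$, the scheme satisfies
\[
\limsup_n\frac{\E\|\bm W\|^2}{mn}\leq\sigma_W^2,\qquad
\liminf_n\frac{\log|\mathcal M_n|}{d}\geq R,\qquad
\sup_{H\in\mathcal H}\Pr(\hat M\neq M)\to0 .
\]
\item \textbf{Hypothesis 3:} either $fm\geq3$, or $fm=1$ and $m'\geq2$.
\end{itemize}

The rate $R_{\max}$ is Costa's capacity \cite{Costa} for the weakest channel in $\mathcal H$, and $R=0$ is pure estimation. No relation among $\sigma_X^2$, $\sigma_W^2$ and $\sigma_N^2$ is assumed. \textbf{Hypothesis 3} covers all complex channels with two or more inputs and all real channels with three or more. It is needed only for the matching lower-bound. It leaves out real channels with two inputs, complex channels with one input, and the real $1\times1$ channel of \cite{CP}.

\section{Target function definition}\label{sec:target}

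The quantity of interest is
\[
\MSE\triangleq\inf\;\limsup_{n\to\infty}\;n\sup_{H\in\mathcal H}\E\|\hat H-H\|^2,
\]
where the infimum runs over all schemes satisfying \textbf{Hypothesis 2}. Let $\mathcal F$ be the compact set of triples $(a,b,q)$, with $a,b\geq0$, such that
\begin{gather}
e^{2R}\frac{b+s}{a+b+s}\leq q\leq1, \label{eq:rate}\\
\left(\sqrt a-\sigma_X\sqrt{1-q}\right)^2+\left(\sqrt b-\sigma_X\sqrt q\right)^2\leq\sigma_W^2 . \label{eq:power}
\end{gather}
In the scheme below, $a$ is the power of a codeword that the decoder recovers, $b$ is the power of the rest of $\bm Y$, and $q$ is the fraction of the host power left after quantization. The target function is
\[
L(a,b)\triangleq\frac{\sigma_N^2}{f}\sum_{\beta=0}^2\frac{r_\beta}{J_\beta},\qquad
J_\beta\triangleq a+\frac{\beta b^2}{\beta b+s},
\]
where terms with $r_\beta=0$ are omitted and $1/0=\infty$. Its minimum over $\mathcal F$ is finite. Indeed, with Costa's $\alpha=\sigma_W^2/(\sigma_W^2+s)$, the point
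\begin{equation}
q=\frac{\sigma_W^2}{\sigma_W^2+\alpha^2\sigma_X^2},\qquad b=(1-\alpha)^2\sigma_X^2q,\qquad a=\sigma_X^2+\sigma_W^2-b>0 \label{eq:costa}
\end{equation}
satisfies (\ref{eq:rate}) and (\ref{eq:power}) for every $R\leq R_{\max}$.

\medskip
\noindent\textbf{Theorem.} \emph{Assume Hypotheses 1 and 2.}
\begin{enumerate}[label=(\alph*)]
\item \emph{A DPC scheme attains $\MSE\leq\min_{\mathcal F}L(a,b)$.}
\item \emph{If Hypothesis 3 also holds, no scheme does better:}
\begin{equation}
\MSE=\min_{\mathcal F}L(a,b). \label{eq:main}
\end{equation}
\item \emph{With or without Hypothesis 3,}
\[
\MSE\geq\min_{\mathcal F}\frac{\sigma_N^2}{f}\left[\frac{r_0}{a+b/9+s/2}+\frac{r_1+r_2}{a+b}\right].
\]
\end{enumerate}

Part (a) is proved in Sect.~\ref{sec:algorithm}. The main contribution is the converse (b), which is proved together with (c) in Sects.~\ref{sec:fisher} and \ref{sec:mse}. We know of no earlier matching converse for this problem. The known-signal bound of \cite{CP} gives $mm'\sigma_N^2/(\sigma_X+\sigma_W)^2$, and Sect.~\ref{sec:asymptotic} computes how far it is from (\ref{eq:main}) for a strong host.

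\section{Estimation algorithm}\label{sec:algorithm}

The scheme combines several known ideas. It uses binning \cite{GP,Costa} with a spherical codebook \cite{CL}. The family (\ref{eq:rate})--(\ref{eq:power}) amounts to DPC combined with a linear scaling of the host, which Grover, Wagner and Sahai \cite{GWS} used for estimating the signal over a known channel. We also fix the sample covariances exactly, as in data-dependent superimposed training \cite{Ghogho} and semi-unitary signaling \cite{Xiong}. The decoder merges a training estimate with a covariance estimate, in the spirit of \cite{JR}.

Fix $(a,b,q)\in\mathcal F$. A small increase in $a$ makes $a>0$ and makes the left inequality in (\ref{eq:rate}) strict. It does not increase $L$, and it changes the left side of (\ref{eq:power}) by an arbitrarily small amount. By a diagonal argument it is enough to treat such a point, with watermark power given by the left side of (\ref{eq:power}). We can then choose $R'$ and $\varrho>0$ with
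\begin{equation}
-\tfrac12\log q<R',\qquad R+R'<-\tfrac12\log(1-\varrho^2),\qquad \varrho^2<\frac{a}{a+b+s}. \label{eq:choice}
\end{equation}

The key is a codebook of $\lceil e^{dR}\rceil$ bins, one per message. Each bin has $\lceil e^{dR'}\rceil$ codewords, all independent and uniform on the sphere $\|\bm C\|^2=mn$ of $\F^{m\times n}$. We use the standard cap estimate. For $0\leq r<1$, the probability that a codeword has cosine at least $r$ with a given vector, or with a given subspace of bounded dimension, is
\begin{equation}
\exp\left\{\tfrac d2\log(1-r^2)+o(d)\right\}. \label{eq:cap}
\end{equation}
In this section $\approx$ means equality within any fixed tolerance, outside an event whose probability is exponentially small in $n$, uniformly over $\mathcal H$.

\subsection{Embedding}

The embedder takes the first codeword $\bm C$ of bin $M$ whose cosine with $\bm X$ is at least $\sqrt{1-q}$. If there is none, it sends $\bm X$. Otherwise it computes
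\[
\bm U=(\bm C\bm C^*/n)^{-1/2}\bm C,\qquad \bm X_\perp=\bm X(I-\bm U^*\bm U/n),\qquad
\bm V=(\bm X_\perp\bm X_\perp^*/n)^{-1/2}\bm X_\perp,
\]
and sends $\bm Y=\sqrt a\,\bm U+\sqrt b\,\bm V$. The inverses exist almost surely for $n\geq2m$, and
\begin{equation}
\bm U\bm U^*=\bm V\bm V^*=nI,\qquad \bm U\bm V^*=0. \label{eq:gram}
\end{equation}

By (\ref{eq:choice}) and (\ref{eq:cap}), the search fails with exponentially small probability, and the selected cosine is $\approx\sqrt{1-q}$. Given $\bm X$ and this cosine, the component of $\bm C$ orthogonal to $\bm X$ has a uniformly distributed direction. Since $\bm X\bm X^*/n\approx\sigma_X^2I$, concentration on the sphere gives $\bm C\bm C^*/n\approx I$ and $\bm X\bm C^*/n\approx\sigma_X\sqrt{1-q}\,I$. Hence the two coefficient matrices in
\[
\bm X=(\bm X\bm U^*/n)\,\bm U+(\bm X_\perp\bm X_\perp^*/n)^{1/2}\,\bm V
\]
are $\approx\sigma_X\sqrt{1-q}\,I$ and $\approx\sigma_X\sqrt q\,I$. As $\|\bm W\|^2/n$ is uniformly integrable, $\E\|\bm W\|^2/(mn)$ tends to the left side of (\ref{eq:power}).

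\subsection{Decoding}

The decoder looks for the unique codeword whose cosine with the subspace $\{F\bm Z:F\in\F^{m\times m'}\}$ is at least $\varrho$, and $\hat M$ is its bin. This subspace contains $H^+\bm Z=\bm Y+H^+\bm N$, where $H^+$ is the pseudoinverse. We have
\[
\frac{\ip{H^+\bm Z}{\bm C}}{mn}\approx\sqrt a,\qquad
\frac{\|H^+\bm Z\|^2}{mn}\approx a+b+\frac{\sigma_N^2\|H^+\|^2}{m}\leq a+b+s .
\]
By (\ref{eq:choice}), the transmitted codeword fails the test with exponentially small probability.

Now condition on $\bm X$, $M$, $\bm N$, and the index and value of $\bm C$. Every other codeword is either uniform, or uniform conditioned on an event of probability at least $1/2$. By (\ref{eq:choice}), (\ref{eq:cap}) and the union bound, the probability that one of them passes the test is also exponentially small. So the decoder recovers $M$ and $\bm U$.

\subsection{Decision-aided estimate}

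Let $\mathcal L_H(\Delta)\triangleq H\Delta^*+\Delta H^*$. This is a real linear map from $\F^{m'\times m}$ to the Hermitian $m'\times m'$ matrices, with adjoint $\mathcal L_H^*(\Sigma)=2\Sigma H$. Define
\[
\mathcal K_H\triangleq b\,\mathcal L_H^*\left[b(a+b)\mathcal L_H\mathcal L_H^*+2a\sigma_N^2\right]^{-1},
\]
which is bounded and smooth as a function of $H\in\F^{m'\times m}$. With $\bm Z_\perp=\bm Z(I-\bm U^*\bm U/n)$, the decoder computes
\[
H_1=\frac{\bm Z\bm U^*}{n\sqrt a},\qquad
H_2=H_1+\mathcal K_{H_1}\left(\frac{\bm Z_\perp\bm Z_\perp^*}{n}-\sigma_N^2I-bH_1H_1^*\right).
\]
The output $\hat H$ is the projection of $H_2$ onto a fixed ball containing $\mathcal H$, or its center if no codeword was decoded. Since $\hat H$ is bounded, the failure events contribute $o(1/n)$ to the error. It remains to analyze $H_2$ with the true $\bm U$, conditionally on $(\bm U,\bm V)$.

Let $\bm N_\perp=\bm N(I-\bm U^*\bm U/n)$. By (\ref{eq:gram}),
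\begin{align*}
\Delta&\triangleq H_1-H=\frac{\bm N\bm U^*}{n\sqrt a},\\
\Xi&\triangleq\frac{\bm Z_\perp\bm Z_\perp^*}{n}-\sigma_N^2I-bHH^*
=\sqrt b\,\mathcal L_H\Big(\frac{\bm N_\perp\bm V^*}{n}\Big)+\Big(\frac{\bm N_\perp\bm N_\perp^*}{n}-\sigma_N^2I\Big).
\end{align*}
These two matrices are independent, $\E\,\Xi=O(1/n)$, and both have fourth moments $O(n^{-2})$. The two terms of $\Xi$ are uncorrelated, since one is odd and the other even in $\bm N$. In units of $\sigma_N^2/(fn)$, the covariance of $\Delta$ is $1/a$ and that of $\Xi$ is $b\mathcal L_H\mathcal L_H^*+2\sigma_N^2+O(1/n)$.

Since $\|\mathcal K_{H_1}-\mathcal K_H\|=O(\|\Delta\|)$, the error $H_2-H$ equals $\Delta+\mathcal K_H(\Xi-b\mathcal L_H\Delta)$ up to a term of second moment $O(n^{-2})$, uniformly over $\mathcal H$. For the limiting covariances, $-\mathcal K_H$ is the linear MMSE estimator of $\Delta$ from $\Xi-b\mathcal L_H\Delta$. Therefore
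\begin{equation}
n\,\E\|H_2-H\|^2\to\frac{\sigma_N^2}{f}\sum_\lambda\left[a+\frac{b^2\lambda}{b\lambda+2\sigma_N^2}\right]^{-1} \label{eq:risk}
\end{equation}
uniformly, where $\lambda$ runs over the $fmm'$ eigenvalues of $\mathcal L_H^*\mathcal L_H$.

Finally, $\mathcal L_H\mathcal L_H^*(\Sigma)=2(HH^*\Sigma+\Sigma HH^*)$. Working in an eigenbasis of $HH^*$, we see that $r_2$ of the eigenvalues $\lambda$ are at least $4t_0^2$, another $r_1$ are at least $2t_0^2$, and the remaining $r_0$ vanish. The bracket in (\ref{eq:risk}) is nondecreasing in $\lambda$ and equals $J_\beta$ at $\lambda=2\beta t_0^2$. So the limit is at most $L(a,b)$, which proves part (a).

\section{Fisher information analysis}\label{sec:fisher}

This section bounds the Fisher information of an arbitrary watermarked signal, at finite $n$ and in normalized units.

\subsection{Normalized model}

Regard $\F^{m'\times n}$ as a real Euclidean space. Identify $\R^d$ with the matrices that vanish below row $m$, and let $\Pi$ be the projection onto $\R^d$. A matrix $A\in\F^{m'\times m}$ acts on $\F^{m'\times n}$ by multiplying the block of the first $m$ rows. We write $A^T$ for the transpose of this real linear map.

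Let $\bm X$ be standard Gaussian in $\R^d$, and independent of some side information $S$. Let $\bm Y\in\R^d$ be jointly distributed with them in any way, with
\[
\E\|\bm Y\|^2=dG<\infty,\qquad \E\ip{\bm X}{\bm Y}=dc .
\]
Let $\bm B_\tau$ be an independent standard Brownian motion in the whole space, and let $\bm Z_\tau=\bm Y+\bm B_\tau$. The actual observation is $\bm Z_1$. Define
\[
\psi_\tau\triangleq\frac{\E[\Pi\bm B_\tau|\bm Z_\tau,S]}{\tau},\qquad
i(\tau)\triangleq\frac{\E\|\psi_\tau\|^2}{d}\leq\frac1\tau,\qquad
v(\tau)\triangleq\frac{e^{2h(\Pi\bm Z_\tau|S)/d}}{2\pi e},
\]
where $h$ is differential entropy. The vector $-\psi_\tau$ is the gradient of the log-density of $\Pi\bm Z_\tau$ given $S$. We use de Bruijn's identity, Stam's isoperimetric inequality and the Fisher information inequality \cite{Stam,DCT}:
\begin{equation}
(\log v)'=i,\qquad v\,i\geq1,\qquad 1/i(\tau)-\tau\ \text{ is nondecreasing}. \label{eq:stam}
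\end{equation}
The conditional versions follow by averaging over $S$. For the second, use Jensen's inequality. For the third, average the linear form $i(\tau')\leq\lambda^2i(\tau)+(1-\lambda)^2/(\tau'-\tau)$, $\tau'>\tau$, and then optimize $\lambda$.

The payload enters through the assumption
\begin{equation}
v(1)\leq\nu\triangleq(G+1)e^{-2R},\qquad R\geq0. \label{eq:payload}
\end{equation}
The score and the Fisher information about $t$, at $t=0$, of the observation $(\bm Y+tA\bm Y+\bm B_1,S)$ are
\[
T^A\triangleq\E[\ip{A\bm Y}{\bm B_1}|\bm Z_1,S],\qquad I(A)\triangleq\E(T^A)^2 .
\]
The information lost by not knowing $\bm Y$ is
\begin{equation}
\E\|A\bm Y\|^2-I(A)=\E(\rho^A)^2,\qquad \rho^A\triangleq\ip{A\bm Y}{\bm B_1}-T^A . \label{eq:missing}
\end{equation}
By (\ref{eq:cbeta}), $\sum_{A\in\mathcal B_\beta}\E\|A\bm Y\|^2=dc_\beta G=fnr_\beta G$.

\subsection{Derivation of the Fisher information upper-bound}

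For $0\leq b\leq\nu-1$, let
\[
q_b\triangleq\frac{b+1}{\nu},\qquad \varphi(b)\triangleq\sqrt{(G-b)(1-q_b)}+\sqrt{b\,q_b}.
\]

\noindent\textbf{Proposition.} \emph{Under (\ref{eq:payload}), $b^*\triangleq\min\{b\in[0,\nu-1]:\varphi(b)\geq c\}$ exists. If Hypothesis 3 holds, then for all $\theta_0\geq\theta_1\geq\theta_2\geq0$,}
\begin{equation}
\sum_\beta\theta_\beta\sum_{A\in\mathcal B_\beta}I(A)\leq fn\sum_\beta\theta_\beta r_\beta\left(G-\frac{b^*}{1+\beta b^*}\right). \label{eq:prop}
\end{equation}

The proof has five steps. Steps 1 and 2 show that a signal well correlated with the host has a small weighted average of $i(\tau)$. They treat the embedding distortion as a transport cost, as Wu and Verd\'u \cite{WV} did for Witsenhausen's counterexample. The closest argument we know is that of Lu and Li \cite{LL}, who bound the relative Fisher information of a smoothed scalar law by a transport cost. Their Fisher information, like $i(\tau)$, refers to translations. Steps 3 to 5 pass from translations to the channel matrix.

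\begin{enumerate}
\item For every $\tau_1>0$,
\begin{equation}
c\leq\sqrt{G+\tau_1}-\frac12\int_0^{\tau_1}v(\tau)^{-1/2}\,\mathrm d\tau . \label{eq:step1}
\end{equation}
\end{enumerate}

\noindent\textbf{Proof}

We use the Evolution Variational Inequality of Erbar, Kuwada and Sturm \cite[Theorem 2]{EKS}, for $\R^d$ (curvature $0$, dimension $d$). If $\mu$ and $\gamma$ have finite second moments, $h(\gamma)$ is finite, and $\mu_\tau=\mu*\mathcal N(0,\tau I)$, its integrated form is
\[
W_2^2(\mu_{\tau_1},\gamma)-W_2^2(\mu,\gamma)\leq d\int_0^{\tau_1}\left(1-e^{[h(\gamma)-h(\mu_\tau)]/d}\right)\mathrm d\tau ,
\]
where $W_2$ is the quadratic Wasserstein distance.

Suppose first that $S$ is constant, and let $\mu$ and $\gamma$ be the laws of $\bm Y$ and $\bm X$. The exponential equals $v(\tau)^{-1/2}$. Moreover, $W_2^2(\mu,\gamma)\leq d(1+G-2c)$ and $W_2^2(\mu_{\tau_1},\gamma)\geq d(\sqrt{G+\tau_1}-1)^2$. This gives (\ref{eq:step1}). In general $\bm X$ is standard Gaussian given $S$, so the inequality holds conditionally on $S$. We average it, using the concavity of the square root and the convexity of the exponential. \hfill$\square$

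\begin{enumerate}[start=2]
\item The minimum $b^*$ exists. If $b^*>0$, then $D(b^*)\leq0$, where
\[
D(b)\triangleq\int_0^1\left(\sqrt{b+\tau}-\sqrt b\right)\left(i(\tau)-\frac1{b+\tau}\right)\mathrm d\tau .
\]
\end{enumerate}

\noindent\textbf{Proof}

Let $b_1=1/i(1)-1$. By (\ref{eq:stam}) and (\ref{eq:payload}), $b_1\in[0,\nu-1]$. Fix $b\in[0,b_1]$.

For $\tau\geq1$, (\ref{eq:stam}) gives $i(\tau)\leq1/(b+\tau)$. Integrating from $v(1)\leq\nu$, we get $v(\tau)\leq(b+\tau)/q_b$. For $\tau<1$, de Bruijn's identity and $e^z\geq1+z$ give
\[
v(\tau)^{-1/2}\geq\nu^{-1/2}e^{\frac12\int_\tau^1i}\geq\sqrt{\frac{q_b}{b+\tau}}\left[1+\frac12\int_\tau^1\Big(i(u)-\frac1{b+u}\Big)\mathrm du\right].
\]
We insert both bounds in (\ref{eq:step1}) and exchange the integrals, which is allowed since $0\leq i(u)\leq1/u$. For every $\tau_1\geq1$ we obtain
\[
c\leq\sqrt{G+\tau_1}-\sqrt{q_b(b+\tau_1)}+\sqrt{b\,q_b}-\tfrac12\sqrt{q_b}\,D(b).
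\]
If $q_b<1$, choose $G+\tau_1=(G-b)/(1-q_b)$. Then $\tau_1\geq1$, because $q_b\geq(b+1)/(G+1)$. If $q_b=1$, let $\tau_1\to\infty$. In both cases,
\begin{equation}
c\leq\varphi(b)-\tfrac12\sqrt{q_b}\,D(b),\qquad 0\leq b\leq b_1 . \label{eq:cD}
\end{equation}

By (\ref{eq:stam}), $i(\tau)\geq1/(b_1+\tau)$ on $(0,1]$. Thus $D(b_1)\geq0$, and (\ref{eq:cD}) gives $c\leq\varphi(b_1)$. So $b^*$ exists and $b^*\leq b_1$. If $b^*>0$, continuity forces $\varphi(b^*)=c$, and (\ref{eq:cD}) yields $D(b^*)\leq0$. \hfill$\square$

\medskip
The next step uses Hermite expansions. Let $\mathrm{He}_k$ be the Hermite tensors, defined by
\[
e^{\ip{w}{z}-\|w\|^2/2}=\sum_{k\geq0}\frac{\ip{w^{\otimes k}}{\mathrm{He}_k(z)}}{k!}.
\]
A square-integrable function $F$ of a standard Gaussian vector has coefficients $F_k=\E[F\otimes\mathrm{He}_k]$, and Parseval's identity reads $\E\ip{F}{F'}=\sum_k\ip{F_k}{F'_k}/k!$. We always expand conditionally on $(\bm Y,S)$. For $b\geq0$ and $0<\tau<1$, define
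\begin{gather*}
\zeta_\tau\triangleq(b+\tau)\psi_\tau-\Pi\bm B_\tau,\qquad \epsilon(\tau)\triangleq(b+\tau)i(\tau)-1,\\
\zeta_{\tau,k}\triangleq\E[\zeta_\tau\otimes\mathrm{He}_k(\bm B_\tau/\sqrt\tau)|\bm Y,S],\qquad
\rho^A_k\triangleq\E[\rho^A\,\mathrm{He}_k(\bm B_1)|\bm Y,S].
\end{gather*}
Given $(\bm Y,S)$, the field $\zeta_\tau$ is a square-integrable gradient of a smooth function of $\Pi\bm B_\tau$. Hence $\zeta_{\tau,k}$ is a \emph{symmetric} tensor of order $k+1$ over $\R^d$. The definition of $\psi_\tau$ gives $\E\ip{\bm B_\tau}{\psi_\tau}=d\tau i(\tau)$ and $\E\ip{\bm Z_\tau}{\psi_\tau}=d$, so
\begin{equation}
\E\ip{\bm Y}{\zeta_\tau}=d(b-\tau\epsilon),\qquad
\E\ip{\bm B_\tau}{\zeta_\tau}=d\tau\epsilon,\qquad
\E\|\zeta_\tau\|^2=d[b+(b-\tau)\epsilon]. \label{eq:moments}
\end{equation}
We write $A^{(j)}$ for the action of $A$ on the $j$-th slot of a tensor, and $\hat A\triangleq\sum_jA^{(j)}$.

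\begin{enumerate}[start=3]
\item For every $A$, every $b\geq0$ and every $0<\tau<1$,
\begin{equation}
\E\ip{A\bm Y}{A\zeta_\tau}=\sum_{k\geq0}\frac{\tau^{k/2}}{k!}\E\ip{\rho^A_{k+1}}{A^{(1)}\zeta_{\tau,k}}-\frac b2\,\E\ip{\rho^A_2}{A+A^T}. \label{eq:step3}
\end{equation}
\end{enumerate}

\noindent\textbf{Proof}

Let $T_k=\E[T^A\,\mathrm{He}_k(\bm B_1)|\bm Y,S]$, and consider the square-integrable field
\[
g_\tau=\frac{\E[T^A(\bm B_1-\bm B_\tau)|\bm Y,S,\bm B_\tau]}{1-\tau}.
\]
Its $k$-th coefficient with respect to $\bm B_\tau/\sqrt\tau$ is $\tau^{k/2}T_{k+1}$. This is Gaussian integration by parts when $T^A$ is replaced by a polynomial in $\bm B_1$, and it follows by density in general.

Since $T^A$ is a function of $(\bm Z_1,S)$, the field $g_\tau$ is a function of $(\bm Z_\tau,S)$ alone. So in $\E\ip{g_\tau}{A\zeta_\tau}$ we may replace $\psi_\tau$ by $\Pi\bm B_\tau/\tau$. Applying Parseval's identity before and after this replacement,
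\[
\sum_{k\geq0}\frac{\tau^{k/2}}{k!}\E\ip{T_{k+1}}{A^{(1)}\zeta_{\tau,k}}
=\E\ip{g_\tau}{A\zeta_\tau}
=\frac b\tau\E\ip{g_\tau}{A\bm B_\tau}=\frac b2\,\E\ip{T_2}{A+A^T}.
\]
Substituting $T_1=A\bm Y-\rho^A_1$, and $T_k=-\rho^A_k$ for $k\geq2$, gives (\ref{eq:step3}). \hfill$\square$

\medskip
If $b^*=0$, then (\ref{eq:prop}) follows from (\ref{eq:missing}). In Steps 4 and 5 we therefore take $b=b^*>0$. Let $\pi$ be the probability density on $(0,1)$ proportional to
\[
\frac{\sqrt{b+\tau}-\sqrt b}{(b+\tau)^2}=\frac{\tau}{(\sqrt{b+\tau}+\sqrt b)(b+\tau)^2}.
\]
Its ratio to the density $2\tau$ is decreasing, so Chebyshev's association inequality gives
\begin{equation}
\int_0^1\tau^k\pi(\tau)\,\mathrm d\tau\leq\int_0^12\tau^{k+1}\,\mathrm d\tau=\frac2{k+2}. \label{eq:pimoments}
\end{equation}
Put $x=\int\tau\epsilon\,\pi$ and $y=\int\epsilon\,\pi$. Both are finite, since $-1\leq\epsilon\leq b/\tau$. The sum $x+by$ is a positive multiple of $D(b)$, so Step 2 says that
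\begin{equation}
x+by\leq0 . \label{eq:xy}
\end{equation}
Define the symmetric tensors
\[
\xi_k\triangleq\int_0^1\tau^{k/2}\zeta_{\tau,k}\,\pi(\tau)\,\mathrm d\tau,\qquad
\Phi^A_{k+1}\triangleq\begin{cases}\hat A\xi_1-b(A+A^T),&k=1,\\ \hat A\xi_k,&k\neq1.\end{cases}
\]
Both $\rho^A_{k+1}$ and $\zeta_{\tau,k}$ are symmetric, so $A^{(1)}$ can be replaced by $\hat A/(k+1)$ in (\ref{eq:step3}). Averaging (\ref{eq:step3}) with $\pi$, and summing over a basis by means of (\ref{eq:cbeta}) and (\ref{eq:moments}),
\begin{equation}
\sum_{A\in\mathcal B_\beta}\sum_{k\geq1}\frac{\E\ip{\rho^A_k}{\Phi^A_k}}{k!}=dc_\beta(b-x). \label{eq:signal}
\end{equation}
The sums and integrals converge absolutely, because $\int\E\|\zeta_\tau\|^2\pi<\infty$.

\begin{enumerate}[start=4]
\item Under \textbf{Hypothesis 3}, for all $\eta_0\geq\eta_1\geq\eta_2\geq0$,
\begin{equation}
\sum_\beta\eta_\beta\sum_{A\in\mathcal B_\beta}\sum_{k\geq1}\frac{\E\|\Phi^A_k\|^2}{k!}
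\leq d\sum_\beta\eta_\beta c_\beta\left[b+by-x+\beta(b^2-2bx)\right]. \label{eq:step4}
\end{equation}
\end{enumerate}

\noindent\textbf{Proof}

Let $\kappa=\sum_\beta\eta_\beta c_\beta$. We apply the inequality of App.~\ref{sec:app} with $\ell=k+1$, and then the Cauchy--Schwarz inequality with (\ref{eq:pimoments}):
\begin{equation}
\sum_\beta\eta_\beta\sum_{A\in\mathcal B_\beta}\frac{\|\hat A\xi_k\|^2}{(k+1)!}
\leq\kappa\,\frac{k+2}{2}\,\frac{\|\xi_k\|^2}{k!}
\leq\kappa\int_0^1\frac{\|\zeta_{\tau,k}\|^2}{k!}\,\pi(\tau)\,\mathrm d\tau . \label{eq:cancel}
\end{equation}
After summing over $k$ and taking expectations, the right side becomes $\kappa\int\E\|\zeta_\tau\|^2\pi$. By (\ref{eq:moments}) this equals $\kappa d(b+by-x)$.

It remains to account for the extra term in $\Phi_2^A$. For $A\in\mathcal A_\beta$ one checks, in each of the three cases, that $\Pi A^T(A+A^T)\Pi=\beta A^TA$. Since $\hat A\xi_1=A\xi_1+\xi_1A^T$,
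\[
\tfrac12\|\Phi_2^A\|^2=\tfrac12\|\hat A\xi_1\|^2-2b\beta\tr(\xi_1A^TA)+b^2\beta\tr(A^TA).
\]
By (\ref{eq:moments}), $\E\tr\xi_1=dx$. So the last two terms, summed over $\mathcal B_\beta$, have expectation $dc_\beta\beta(b^2-2bx)$. \hfill$\square$

\begin{enumerate}[start=5]
\item Under \textbf{Hypothesis 3}, inequality (\ref{eq:prop}) holds.
\end{enumerate}

\noindent\textbf{Proof}

Let $u_\beta=1/(1+\beta b)$ and $\eta_\beta=\theta_\beta u_\beta^2$, which is nonincreasing in $\beta$. By Parseval's identity, for $A\in\mathcal B_\beta$,
\[
\E(\rho^A)^2\geq\sum_{k\geq1}\frac{\E\|\rho_k^A\|^2}{k!}\geq\sum_{k\geq1}\frac{2u_\beta\E\ip{\rho^A_k}{\Phi^A_k}-u_\beta^2\E\|\Phi^A_k\|^2}{k!}.
\]
Using (\ref{eq:signal}) and (\ref{eq:step4}),
\begin{align*}
\sum_\beta\theta_\beta\sum_{A\in\mathcal B_\beta}\E(\rho^A)^2
&\geq d\sum_\beta\theta_\beta c_\beta\left\{2u_\beta(b-x)-u_\beta^2\left[b+by-x+\beta(b^2-2bx)\right]\right\}\\
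&=fn\sum_\beta\theta_\beta r_\beta\left\{u_\beta b-u_\beta^2(x+by)\right\}.
\end{align*}
The claim follows from (\ref{eq:xy}) and (\ref{eq:missing}). \hfill$\square$

\subsection{Upper-bound without Hypothesis 3}

Let $A\in\mathcal B_0$, so that $A+A^T=0$. Then (\ref{eq:step3}) implies
\[
2\E\ip{A\bm Y}{A\zeta_\tau}-\E\|A\zeta_\tau\|^2\leq\sum_{k\geq0}\frac{\tau^k}{k!}\E\|\rho^A_{k+1}\|^2 .
\]
At each $\tau$ choose $b=1/i(\tau)-\tau$, which makes $\epsilon(\tau)=0$. Summing over $\mathcal B_0$ and integrating over $(0,1)$,
\[
\sum_{A\in\mathcal B_0}\E(\rho^A)^2\geq dc_0\left(\int_0^1\frac{\mathrm d\tau}{i(\tau)}-\frac12\right).
\]
Suppose that $b^*>0$, and let $w(\tau)=\sqrt{b^*+\tau}-\sqrt{b^*}$. Step 2 gives $\int wi\leq\int w/b^*$. Berwald's inequality \cite{Berwald} gives $(\int\sqrt w)^2\geq\frac89\int w$ for every nonnegative concave $w$ on $[0,1]$. By Cauchy--Schwarz, $\int1/i\geq(\int\sqrt w)^2/\int wi\geq\frac89b^*$. Together with (\ref{eq:missing}), this shows that, for any value of $b^*$,
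\begin{equation}
\sum_{A\in\mathcal B_0}I(A)\leq fnr_0\left(G-\tfrac89b^*+\tfrac12\right),\qquad
\sum_{A\in\mathcal B_\beta}I(A)\leq fnr_\beta G\quad(\beta=1,2). \label{eq:weak}
\end{equation}

\section{Total MSE lower-bound}\label{sec:mse}

Fix a scheme satisfying \textbf{Hypothesis 2}, and reveal $S=(M,K)$ to the estimator. Pass to a subsequence along which
\[
\frac{\E\|\bm Y\|^2}{mns}\to G,\qquad \frac{\E\ip{\bm X}{\bm Y}}{mn\sigma_X\sqrt s}\to c .
\]
The power constraint becomes
\begin{equation}
sG+\sigma_X^2-2\sigma_X\sqrt s\,c\leq\sigma_W^2 . \label{eq:Gc}
\end{equation}

We place a prior near the weakest channel. With $\delta_n=n^{-1/4}$, let
\[
H=(t_0+\delta_n)\begin{pmatrix}I\\0\end{pmatrix}+\sum_\beta\sum_{A\in\mathcal B_\beta}h_AA .
\]
The coordinates $h_A$ are independent, each with the squared-cosine density on $|h_A|\leq\delta_n/(fmm')$. This density has Fisher information $O(\sqrt n)$, and $H\in\mathcal H$ for large $n$. The limits below are uniform over the support of the prior.

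For each such $H$, let $|H|=(H^*H)^{1/2}$. There is an orthogonal or unitary $O$ with $O^*H=\binom{|H|}{0}$, $O\to I$, and $|H|\to t_0I$. The signal $\sqrt f\,O^*\bm Z/\sigma_N$ is then the observation $\bm Z_1$ of Sect.~\ref{sec:fisher}, with host $\sqrt f\,\bm X/\sigma_X$ and input $\sqrt f\,|H|\bm Y/\sigma_N$. Its parameters satisfy $(G_{n,H},c_{n,H})\to(G,c)$.

The rows of $\bm Z_1$ below the $m$-th are independent noise. So by Fano's inequality, the mutual information between $M$ and $\Pi\bm Z_1$ given $K$ is at least $dR_n$, for some $R_n\geq0$ tending to $R$. Also $h(\Pi\bm Z_1|K)\leq\frac d2\log[2\pi e(G_{n,H}+1)]$. Subtracting shows that (\ref{eq:payload}) holds with $G_{n,H}$ and $R_n$.

The conditions $0\leq b\leq\nu-1$ and $\varphi(b)\geq c$ define a closed set of quadruples $(b,G,c,R)$, on which $b\leq G$. Hence $b^*$ also exists for the limit $(G,c,R)$, and $b^*_{n,H}\geq b^*-o(1)$. Define
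\[
(a,b,q)=\left(s(G-b^*),\;sb^*,\;q_{b^*}\right).
\]
This triple satisfies (\ref{eq:rate}). The left side of (\ref{eq:power}) equals $sG+\sigma_X^2-2\sigma_X\sqrt s\,\varphi(b^*)$, which is at most $\sigma_W^2$ by (\ref{eq:Gc}). So $(a,b,q)\in\mathcal F$. Moreover, $J_\beta=s[G-b^*/(1+\beta b^*)]$.

The Fisher information about $h_A$ at $H$ is $I(O^*A|H|^{-1})$. The function $\sqrt{I(\cdot)}$ is a seminorm, and by (\ref{eq:missing}) it is $O(\sqrt n)$ on the unit ball. This information therefore equals $I(A)/t_0^2+o(n)$. If $\bar I_A$ denotes its average over the prior, the Proposition gives
\begin{equation}
\sum_\beta\theta_\beta\sum_{A\in\mathcal B_\beta}\bar I_A\leq\frac{fn}{\sigma_N^2}\sum_\beta\theta_\beta r_\beta J_\beta+o(n). \label{eq:avg}
\end{equation}

The density of $\bm Z$ given $S$ is a positive Gaussian mixture. It is continuously differentiable in $H$, with a zero-mean score, because $\E\|\bm Y\|^2<\infty$. Thus the van Trees inequality \cite{GL} applies: the Bayes error on each $h_A$ is at least the inverse of $\bar I_A$ plus the Fisher information of its prior. By Cauchy--Schwarz and (\ref{eq:avg}),
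\[
n\sup_{H\in\mathcal H}\E\|\hat H-H\|^2\geq\sum_\beta\sum_{A\in\mathcal B_\beta}\frac{n}{\bar I_A+O(\sqrt n)}
\geq\frac{\sigma_N^2}{f}\,\frac{\big(\sum_\beta r_\beta\sqrt{\theta_\beta}\big)^2}{\sum_\beta\theta_\beta r_\beta J_\beta+o(1)} .
\]
Take $\theta_\beta=(J_\beta+\varepsilon)^{-2}$ with $\varepsilon>0$, which is allowed since $J_0\leq J_1\leq J_2$. The lower limit of the right side is at least $(\sigma_N^2/f)\sum_\beta r_\beta/(J_\beta+\varepsilon)$. Letting $\varepsilon\to0$ gives $L(a,b)$, and part (b) is proved.

For part (c), use (\ref{eq:weak}) in place of (\ref{eq:prop}). Then (\ref{eq:avg}) holds for arbitrary nonnegative weights, with $a+b/9+s/2$ in place of $J_0$, and $a+b$ in place of $J_1$ and $J_2$. The rest of the argument is unchanged.

\section{Asymptotic values when the host variance goes to infinity}\label{sec:asymptotic}

Orthogonal pilots of power $\sigma^2$ give a normalized error of $mm'\sigma_N^2/\sigma^2$. We therefore define the \emph{equivalent pilot power} and the fraction of rotational parameters,
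\[
\sigma_{\rm eq}^2\triangleq\frac{mm'\sigma_N^2}{\MSE},\qquad \omega\triangleq\frac{r_0}{fmm'} .
\]
Under \textbf{Hypothesis 3}, $\sigma_{\rm eq}^2$ is the maximum over $\mathcal F$ of the harmonic mean of the $J_\beta$, with weights $r_\beta/(fmm')$. In this section $s$ is fixed, $\omega>0$, and $G$ stands for $a+b$.

Suppose that $R=0$. The left side of (\ref{eq:power}) increases with $q$ for $q\geq b/G$, so we may take $q=(b+s)/(G+s)$. Let $p$ be $\sigma_X^2$ times the squared sine of the angle between $(\sqrt a,\sqrt b)$ and $(\sqrt{1-q},\sqrt q)$. Then (\ref{eq:power}) reads
\begin{equation}
\Big(\sqrt G-\sqrt{\sigma_X^2-p}\Big)^2+p\leq\sigma_W^2,\qquad
p=\frac{\sigma_X^2\,a}{G(G+s)}\left(\sqrt{b+s}-\sqrt b\right)^2 . \label{eq:p}
\end{equation}

\subsection{Fixed watermark power}

For $R=0$, fixed $\sigma_W$ and $\sigma_X\to\infty$, under \textbf{Hypothesis 3},
\begin{equation}
\sigma_{\rm eq}^2=(\sigma_X+\sigma_W)^2-(1+o(1))\,s\sqrt{\omega\,\sigma_X/\sigma_W}. \label{eq:gap}
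\end{equation}

To attain this value, take
\[
b=\frac s2\sqrt{\frac{\sigma_X}{\omega\sigma_W}},\qquad p_0=\frac{s^2}{4b},\qquad \sqrt G=\sqrt{\sigma_X^2-p_0}+\sqrt{\sigma_W^2-p_0}.
\]
For large $\sigma_X$ we have $G\geq\sigma_X^2$, so $p\leq p_0$ and (\ref{eq:p}) holds. The harmonic mean is $G-\omega b+O(1)$, which has the form (\ref{eq:gap}).

Conversely, the harmonic mean is at most the arithmetic mean, hence at most $G-\omega b$. By (\ref{eq:p}), $G\leq(\sigma_X+\sigma_W)^2-p\sigma_X/\sigma_W$. So the gap to $(\sigma_X+\sigma_W)^2$ is at least $\omega b+p\sigma_X/\sigma_W$. At the optimum this gap is $O(\sqrt{\sigma_X})$, which forces $a/\sigma_X^2\to1$, $G/\sigma_X^2\to1$ and $p\to0$. Then $b\to\infty$ and $p\sim s^2/(4b)$, and the arithmetic-geometric mean inequality gives (\ref{eq:gap}).

Without \textbf{Hypothesis 3}, the same converse argument applies to part (c), with $8\omega/9$ in place of $\omega$. Thus for one complex input or two real inputs, the gap lies asymptotically between $\sqrt{8/9}\approx0.94$ and $1$ times the gap in (\ref{eq:gap}). This includes the complex flat fading channel.

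\subsection{Vanishing watermark power}

For $R=0$, $\sigma_X\to\infty$ and $\sigma_X\sigma_W/s\to\gamma\in(0,\infty)$, under \textbf{Hypothesis 3},
\begin{equation}
\frac{\sigma_{\rm eq}^2}{\sigma_X^2}\to\frac{4\gamma^2}{4\gamma^2+\omega}. \label{eq:threshold}
\end{equation}
Indeed, (\ref{eq:p}) gives $G/\sigma_X^2\to1$ and $p\leq\sigma_W^2$. Since $(\sqrt{b+s}-\sqrt b)^2\geq s^2/[4(b+s)]$, this implies $a/(b+s)\leq4\gamma^2+o(1)$. In the other direction, $G=\sigma_X^2$ with any fixed ratio $a/b<4\gamma^2$ is eventually feasible. So the largest value of $J_0/\sigma_X^2$ tends to $4\gamma^2/(1+4\gamma^2)$, while $J_1$ and $J_2$ stay within $s$ of $G$.

\subsection{Maximum payload}

At the point (\ref{eq:costa}) we have $b\leq s^2/\sigma_W^2$. By part (a), even for $R=R_{\max}$,
\[
\sigma_{\rm eq}^2\geq\sigma_X^2+\sigma_W^2-s^2/\sigma_W^2 .
\]

\section{Intuitive insights}

The three terms of $L$ behave very differently. The directions in $\mathcal A_1$ and $\mathcal A_2$ change $HH^*$. Once the sample covariance of $\bm Y$ is fixed, they can be read from that of $\bm Z$. This is why $J_1$ and $J_2$ are within $s$ of the full power $a+b$, even when nothing is decoded. The directions in $\mathcal A_0$ are rotations, which leave $HH^*$ unchanged. For them only the power $a$ of the decoded codeword counts.

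DPC makes $a$ comparable to the host power at a small cost. If the host is not quantized ($q=1$), the scheme reduces to a form of superimposed training, and (\ref{eq:power}) forces $a\leq\sigma_W^2$. Its equivalent pilot power is then at most $\sigma_W^2/\omega$, however strong the host is. With quantization, (\ref{eq:threshold}) shows that a watermark power of order $s^2/\sigma_X^2$ already turns a fixed fraction of the host into a pilot, and that no smaller order does.

The difficulty in the converse is that an estimator may use statistics of any Hermite degree, and a general signal need not contain a decodable codeword. Inequality (\ref{eq:cancel}) shows that higher degrees bring no advantage. When the channel has enough non-commuting directions, degree $k+1$ gains at most a factor $(k+2)/2$. The weight $\pi$ supplied by the transport argument costs it a factor $2/(k+2)$. With a single rotation direction the possible gain is $k+1$, and the two factors no longer cancel. We have not determined whether (\ref{eq:main}) holds in the three cases left out by \textbf{Hypothesis 3}.

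\appendix
\section{A tensor inequality}\label{sec:app}

Assume \textbf{Hypothesis 3}. Let $\eta_0\geq\eta_1\geq\eta_2\geq0$ and $\kappa=\sum_\beta\eta_\beta c_\beta$. We show that every tensor $\xi$ of order $\ell$ over $\R^d$ satisfies
\[
\sum_\beta\eta_\beta\sum_{A\in\mathcal B_\beta}\|\hat A\xi\|^2\leq\kappa\,\frac{\ell(\ell+1)}2\,\|\xi\|^2 .
\]

Expand $\|\hat A\xi\|^2=\sum_{j,j'}\ip{A^{(j)}\xi}{A^{(j')}\xi}$. By (\ref{eq:cbeta}), the terms with $j=j'$ add up to $\ell\kappa\|\xi\|^2$. The terms with $j\neq j'$ vanish for $\beta=1$, because such an $A$ maps $\R^d$ into its orthogonal complement. Each of the $\ell(\ell-1)$ pairs $j\neq j'$ therefore contributes the quadratic form of the symmetric operator
\[
\Gamma=\eta_0\sum_{A\in\mathcal B_0}A^T\otimes A+\eta_2\sum_{A\in\mathcal B_2}A^T\otimes A
\]
acting on slots $j$ and $j'$. It suffices to prove that $\Gamma\preceq\kappa/2$. Since $\Gamma$ acts as the identity on the sample indices, we may take $n=1$.

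Let $E_{uv}$ be the $m\times m$ matrix units. Let $P=\sum E_{uv}\otimes E_{vu}\preceq I$ be the swap operator, and let $\Omega=\sum E_{uv}\otimes E_{uv}\succeq0$.

\begin{itemize}
\item $\F=\R$. Over any orthonormal basis of $\R^{m\times m}$, $\sum A^T\otimes A=P$ and $\sum A\otimes A=\Omega$. Hence
\[
\Gamma=\frac{\eta_0+\eta_2}2P-\frac{\eta_0-\eta_2}2\Omega\preceq\frac{\eta_0+\eta_2}2 .
\]
For $m\geq3$ we have $c_0,c_2\geq1$, so $\kappa\geq\eta_0+\eta_2$. For $m=1$ and $m'\geq2$ we have $\Gamma=\eta_2$ and $\kappa=(m'-1)\eta_1+\eta_2\geq2\eta_2$.

\item $\F=\mathbb{C}$. The complexification of the real space $\mathbb{C}^m$ is a sum $V\oplus\bar V$, on which $A$ acts as $A\oplus\bar A$. An orthonormal Hermitian basis $\{E\}$ satisfies $\sum E\otimes E=P$ and $\sum E\otimes\bar E=\Omega$, and $\{\sqrt{-1}\,E\}$ is an orthonormal skew-Hermitian basis. So $\Gamma$ equals $(\eta_0+\eta_2)P$ on $V\otimes V$ and on $\bar V\otimes\bar V$, and it equals $(\eta_2-\eta_0)\Omega\preceq0$ on the two mixed summands. Thus $\Gamma\preceq\eta_0+\eta_2$. Since $c_0=c_2=m\geq2$, we have $\kappa\geq2(\eta_0+\eta_2)$. \hfill$\square$
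\end{itemize}

\end{document}
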